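# Conditionally Tight Bounds for Densest k-Subgraph and Subgraph Isomorphism in Terms of the Expansion of the Input Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the time needed to find an optimal $k$-vertex subgraph depends on the densities of the shallow minors of the input graph. For a nondecreasing integer function $f\ge2$, let $\mathcal G_f$ consist of the graphs whose depth-$r$ minors have at most $f(r)$ edges per vertex for all $r$, and let $\Lambda_f(k)=\sum_{r=1}^k \log f(r)/r^2$.

On the algorithmic side, we solve Densest $k$-Subgraph, also with arbitrary vertex and edge weights, and (Induced) Subgraph Isomorphism for $k$-vertex patterns in $2^{O(k\Lambda_f(16k))}\cdot n^{O(1)}$ time on $\mathcal G_f$. This is $2^{O(k)}\cdot n^{O(1)}$ on every class of polynomial expansion.

On the hardness side, assume that FPT $\ne$ W[1], that $f(r)\ge(r+2)^2$, and that $f(r)$ is computable in $2^{O(r)}$ time. Then these problems have $2^{O(k)}\cdot n^{O(1)}$-time algorithms on $\mathcal G_f$ if and only if $\sum_r\log f(r)/r^2$ converges. If moreover $\Lambda_f(2k)=O(\Lambda_f(k))$, then our exponent is optimal up to a constant factor.

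We also give conditional negative answers to two questions of Komusiewicz and Sorge. For fixed rational $0<\mu<1$, the $\mu$-Clique problem parameterized by the maximum degree $\Delta$ has no $2^{o(\Delta\log\Delta)}\cdot n^{O(1)}$-time algorithm unless FPT $=$ W[1], and it is WK[1]-hard.

*Keywords:* fixed-cardinality optimization, bounded expansion, fixed-parameter algorithms, lower bounds, clique relaxations

## 1. Introduction

Many graph problems ask for the best set of exactly $k$ vertices. The following one is a prototype.

> **Densest $k$-Subgraph**
> **Input:** A graph $G=(V,E)$ and an integer $k$.
> **Task:** Find $k$ vertices that induce as many edges as possible.

Komusiewicz and Sorge [15] examined how much sparseness of $G$ helps. They obtained the running time $O(\Delta)^k\cdot n^{O(1)}$ for $n$-vertex graphs of maximum degree $\Delta$, and proved W[1]-hardness for the combined parameter $k$ and degeneracy. The classes of bounded expansion lie between bounded degree and bounded degeneracy. On them the problem is fixed-parameter tractable, but the known general algorithms are far from single-exponential. We ask how sparse the input must be for single-exponential time, and what the running time becomes when it is less sparse.

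Let $\nabla_r(G)$ be the largest number of edges per vertex in a depth-$r$ minor of $G$ (see Section 2). An *expansion bound* is a nondecreasing function $f\colon\mathbb N_0\to\{2,3,\dots\}$. We put
$$\mathcal G_f:=\{G\mid \nabla_r(G)\le f(r)\text{ for all }r\ge0\},\qquad \Lambda_f(k):=\sum_{r=1}^k\frac{\log f(r)}{r^2}.$$
A class has *bounded expansion* if it is contained in some $\mathcal G_f$, and *polynomial expansion* if $f$ can be chosen to be a polynomial. Our algorithms solve two general problems.

> **Weighted $k$-Subgraph**
> **Input:** A graph $G=(V,E)$, weights $w\colon V\cup E\to\mathbb Q$, and an integer $k$.
> **Task:** Find a set $S$ of $k$ vertices maximizing $\phi(S):=\sum_{v\in S}w(v)+\sum_{e\in E(G[S])}w(e)$.

> **(Induced) Subgraph Isomorphism**
> **Input:** A graph $G$ and a $k$-vertex graph $H$.
> **Task:** Find an (induced) subgraph of $G$ isomorphic to $H$, if there is one.

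Weights may be negative, so the first problem includes all fixed-cardinality graph partitioning problems [3]. We also consider $\mu$-Clique for a fixed rational $0<\mu<1$. It asks whether $G$ has a set $S$ of at least a given number of vertices that induces at least $\mu\binom{|S|}2$ edges.

*Related Work.* Fixed-cardinality problems in graphs of bounded degree or degeneracy are studied in [3, 4, 14, 15]. Single-exponential or subexponential algorithms for various subgraph problems are known on planar graphs [7], on classes excluding a minor [11, 18], and on graphs of polynomial growth [17]. They use the particular structure of these classes.

For bounded expansion, Nešetřil and Ossona de Mendez [20] find fixed patterns in linear time using low-treedepth colorings; see also [6]. This approach tries all sets of $k$ colors, which costs $2^{\Theta(k\log k)}$ already with $k^2$ colors (compare [21]). Closest to our algorithm is that of Reidl and Sullivan [22], which works with a vertex ordering. Its running time bound contains the $(k-1)$th power of the weak $k$-coloring number, and this number can be exponential in $k$ on a class of polynomial expansion [9]. We are not aware of an earlier single-exponential algorithm for all classes of polynomial expansion, or of a matching lower bound in terms of $f$.

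Our algorithm starts from an ordering whose strong coloring numbers are polynomial in the radius and the shallow-minor densities. Joret and Wood asked for such orderings (see [10]), and their existence was established recently [23]. We claim no novelty for this ingredient. Appendix A proves the algorithmic form that we use.

*Our Results.* We solve both general problems on $\mathcal G_f$ in $2^{O(k\Lambda_f(16k))}\cdot n^{O(1)}$ time (Theorems 2 and 3). On classes of polynomial expansion, we can even optimize every objective function that depends only on the isomorphism type of $G[S]$, with $2^{O(k)}$ evaluations (Theorem 4).

Call $f$ *proper* if $f(r)\ge(r+2)^2$ and $f(r)$ is computable in $2^{O(r)}$ time. Call it *regular* if $\Lambda_f(2k)=O(\Lambda_f(k))$. Suppose that FPT $\ne$ W[1] and that $f$ is proper. We show that single-exponential time is possible on $\mathcal G_f$ exactly if
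$$\sum_{r=1}^\infty\frac{\log f(r)}{r^2}<\infty .$$
If $f$ is also regular, the optimal exponent is $\Theta(k\Lambda_f(k))$ (Theorem 5 and Corollary 1). Table 1 lists examples. The lower bounds concern the whole class $\mathcal G_f$, and a subclass may be easier.

**Table 1.** Optimal exponential factor on $\mathcal G_f$ for Densest $k$-Subgraph, Weighted $k$-Subgraph, and (Induced) Subgraph Isomorphism. The lower bounds assume that $f$ is proper and that FPT $\ne$ W[1].

| expansion bound $f(r)$ | exponential factor |
|---|---|
| polynomial | $2^{\Theta(k)}$ |
| $2^{O(r/\log^{1+\epsilon}r)}$, $\epsilon>0$ | $2^{\Theta(k)}$ |
| $2^{\Theta(r/\log r)}$ | $2^{\Theta(k\log\log k)}$ |
| $2^{\Theta(r)}$ | $2^{\Theta(k\log k)}$ |
| $2^{\Theta(r^\alpha)}$, $\alpha>1$ | $2^{\Theta(k^\alpha)}$ |

Informally, a solution has room for about $k/2^j$ choices at distance scale $2^j$, and each of them carries about $\log f(2^j)$ bits. The algorithm pays only the sum over all scales. The reduction shows that one instance can use all scales at once.

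Finally, Komusiewicz and Sorge [15] solve $\mu$-Clique in $\Delta^{O(\Delta)}\cdot n^{O(1)}$ time. They ask for the running time $2^{O(\Delta/\mu)}\cdot n^{O(1)}$ and for polynomial-size Turing kernels. We show that their exponent is optimal up to a constant factor unless FPT $=$ W[1], and that the problem is WK[1]-hard (Theorem 6).

## 2. Preliminaries

Graphs are simple and undirected, and logarithms are binary. We write $n^{O(1)}$ for a polynomial in the input length. The set $N_H(K)$ consists of the vertices outside $K$ that have a neighbor in $K$ in the graph $H$. An *embedding* is an injective map of vertices that sends edges to edges. The *ratio* of a nonempty graph is its number of edges divided by its number of vertices. A *depth-$r$ minor* of $G$ is a subgraph of a graph obtained by contracting disjoint connected subgraphs of radius at most $r$, called *branch sets*. Thus $\nabla_r(G)$ is the largest ratio of a depth-$r$ minor.

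Given a linear ordering $<$ of $V$, let $R_r(v)$ be the set of vertices $u<v$ that are joined to $v$ by a path of length at most $r$ whose inner vertices are all above $v$.

**Theorem 1** (see [23] and Appendix A)**.** *In polynomial time, one can order the vertices of any graph $G$ so that $|R_r(v)|\le\big(32r(\nabla_{2r}(G)+1)\big)^8$ for all $v$ and all $r\ge1$.*

The following converse is essentially an observation of Norin, see [10].

**Lemma 1.** *Every ordering satisfies $\nabla_r(G)\le\max_v|R_{4r+1}(v)|$.*

*Proof.* In a depth-$r$ minor, take the branch set whose minimum $v$ is largest. For each adjacent branch set $X$, a path of length at most $4r+1$ inside the two sets leads from $v$ to $\min X$. Its first vertex below $v$ lies in $X\cap R_{4r+1}(v)$. Hence every depth-$r$ minor has a vertex of degree at most $\max_v|R_{4r+1}(v)|$. Deleting such vertices repeatedly proves the claim. □

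We use the hypothesis FPT $\ne$ W[1] in its uniform form: no algorithm finds a clique of order $t$ in an $N$-vertex graph in $g(t)\cdot N^{O(1)}$ time, for any function $g$. This follows from the exponential-time hypothesis [5]. It is equivalent to the same statement for Multicolored Clique, where the vertices come partitioned into $t$ independent sets.

A parameterized problem is WK[1]-hard if Clique with parameter $t\log N$ reduces to it in polynomial time with a polynomial increase of the parameter. Such problems are conjectured to have no polynomial-size Turing kernels [12].

## 3. An Algorithm for Cardinality-Constrained Problems in Graphs of Bounded Expansion

Throughout Sections 3 and 4, the graph $G\in\mathcal G_f$ is ordered by Theorem 1, so that
$$|R_r(v)|\le(64rf(2r))^8. \tag{1}$$
We assemble a solution from the top of the ordering downwards. Section 3.1 bounds the number of ways in which a connected partial solution can attach to lower vertices. Section 3.2 uses these attachments as the states of a dynamic program.

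### 3.1. Counting the Traces of Connected Graphs

**Definition 1.** *Let $T$ be a rooted tree and let $Y$ be a set of leaves other than the root. Consider an embedding of $T$ in $G$ that maps the root to $v$, the vertices of $Y$ below $v$, and all other vertices above $v$. Its restriction to $Y$ is a $(T,Y)$-trace of $v$.*

Choosing the image of each leaf separately in $R_k(v)$ gives the bound $|R_k(v)|^k$. This is not single-exponential even for polynomial $f$. Instead, we describe each leaf relative to a nearby leaf with a higher image. The packing argument that follows is familiar from the analysis of greedy online Steiner trees [13].

**Lemma 2.** *There is a number $\tau=2^{O(k\Lambda_f(16k))}$, with an absolute constant in the exponent, such that every vertex has at most $\tau$ different $(T,Y)$-traces whenever $T$ has at most $k$ vertices.*

*Proof.* Fix a depth-first walk around $T$ that starts in the root $y_0$. Let it visit the vertices $y_1,\dots,y_m$ of $Y$ at times $p_1<\dots<p_m<2k$, and put $p_0:=0$. Take an embedding as in Definition 1 and let $u_i$ be the image of $y_i$. Then $u_0=v$ is the largest of the $u_i$.

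The path of $T$ between $y_i$ and $y_{i'}$ has no inner vertex in $Y$. Hence its inner vertices are mapped above both $u_i$ and $u_{i'}$, and
$$u_i<u_{i'}\quad\Longrightarrow\quad u_i\in R_{|p_i-p_{i'}|}(u_{i'}).$$
For $i\ge1$, choose an index $\pi(i)$ with $u_{\pi(i)}>u_i$ that minimizes $r_i:=|p_i-p_{\pi(i)}|$. We encode the trace by listing, for $i=1,\dots,m$, the sign of $p_{\pi(i)}-p_i$, the number $r_i$, and the rank of $u_i$ in $R_{r_i}(u_{\pi(i)})$. The first two items determine $\pi$. Iterating $\pi$ always leads to $0$, so all $u_i$ can be recovered from $u_0=v$.

A positive integer $x$ has a self-delimiting encoding with at most $2\log x+1$ bits. By (1), an index with $2^j\le r_i<2^{j+1}$ therefore uses $O(j+\log f(2^{j+2}))$ bits.

At most $2k/2^j$ indices satisfy $r_i\ge2^j$. Indeed, if $i$ and $i'$ are two of them and $u_i<u_{i'}$, then $|p_i-p_{i'}|\ge r_i\ge2^j$. Moreover, $p_i=p_i-p_0\ge 2^j$ for each of them. The encoding thus has length
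$$O\Big(\sum_{j\ge0:\;2^j<2k}\frac{k}{2^j}\big(j+\log f(2^{j+2})\big)\Big).$$
Since $f$ is nondecreasing,
$$\frac{\log f(2^{j+2})}{2^j}\le16\sum_{r=2^{j+2}}^{2^{j+3}-1}\frac{\log f(r)}{r^2}.$$
So the length is $O(k+k\Lambda_f(16k))=O(k\Lambda_f(16k))$. □

### 3.2. Combining Partial Solutions

To keep partial solutions disjoint and to account for the edges between them, we use color coding [1] and random separation [4]. A *trial* consists of a set $V'\subseteq V$ and a coloring $c\colon V'\to\{1,\dots,k\}$. For $v\in V'$, let $N^-(v):=R_1(v)\cap V'$ be the set of its lower neighbors in $V'$. A set $S\subseteq V'$ is *closed* if $N^-(v)\subseteq S$ for all $v\in S$, and *colorful* if $c$ is injective on $S$. Let $d:=\max\{1,\max_v|R_1(v)|\}$, so that $d\le(64f(2))^8$.

**Lemma 3.** *In $2^{O(dk)}\cdot n^{O(1)}$ time one can list trials such that each set of $k$ vertices is closed and colorful in one of them. Alternatively, one can sample a trial in which any given such set is closed and colorful with probability at least $(e^2(d+1))^{-k}$.*

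*Proof.* A set $S$ of size $k$ and its lower neighbors comprise at most $k':=\min\{n,(d+1)k\}$ vertices. In $2^{O(k')}\cdot n^{O(1)}$ time one can construct maps $V\to\{1,\dots,k'\}$ such that every set of at most $k'$ vertices is mapped injectively by one of them [19]. For each map and each choice of $k$ values, keep the vertices having these values and use the values as colors.

For the second statement, keep each vertex independently with probability $1/(d+1)$ and color it uniformly. The success probability is at least $(d+1)^{-k}\cdot(1-\frac1{d+1})^{dk}\cdot k!/k^k$. Each of the last two factors is at least $e^{-k}$. □

Fix a trial and put $\omega(v):=w(v)+\sum_{u\in N^-(v)}w(\{u,v\})$. Every closed set satisfies $\phi(S)=\omega(S):=\sum_{v\in S}\omega(v)$. It thus suffices to maximize $\omega$ over the closed colorful sets of size $k$.

For $C\subseteq V'$, let $\partial C:=\big(\bigcup_{x\in C}N^-(x)\big)\setminus C$. A *piece with root $v$* is a connected colorful set $C$ with $\min C=v$ such that all of $\partial C$ lies below $v$ and $|C|+|\partial C|\le k$. Its *signature* is $(\partial C,c(C))$.

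**Lemma 4.** *A set $C$ is a piece with root $v$ if and only if $C=\{v\}\cup C_1\cup\dots\cup C_m$ for some $m\ge0$ and pieces $C_i$ such that*

1. *$\max\partial C_i=v$ for all $i$,*
2. *the sets $\{c(v)\},c(C_1),\dots,c(C_m)$ are pairwise disjoint, and*
3. *$|C|+|B|\le k$, where $B:=N^-(v)\cup\bigcup_i(\partial C_i\setminus\{v\})$.*

*In that case $\partial C=B$.*

*Proof.* Suppose that the first two conditions hold. Each $C_i$ lies above $v$ and contains a neighbor of $v$. Hence $C$ is connected and colorful and has minimum $v$. The set $B$ lies below $v$, so it is disjoint from $C$, and therefore $\partial C=B$. With the third condition, $C$ is a piece.

Conversely, let $C$ be a piece with root $v$ and let the $C_i$ be the components of $G[C\setminus\{v\}]$. Then $v\in\partial C_i\subseteq\partial C\cup\{v\}$. Hence each $C_i$ is a piece and the first two conditions hold. As just shown, this gives $B=\partial C$, which implies the third. □

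For each $v$ we compute a table $\mathcal D_v$ that stores the largest weight of a piece with root $v$ and a given signature. Only signatures of actual pieces are stored. We process the vertices in decreasing order.

If $|N^-(v)|<k$, we initialize $\mathcal D_v$ with the piece $\{v\}$. Then we go through its entries $(B,Q)$ by increasing $|Q|$. We combine each with every entry $(B',Q')$ of a table $\mathcal D_u$, $u>v$, such that $\max B'=v$ and $Q\cap Q'=\emptyset$. The sum of the two values is a candidate for the signature
$$\big(B\cup(B'\setminus\{v\}),\;Q\cup Q'\big),$$
provided that these two sets have at most $k$ elements in total. This is correct by Lemma 4, since its conditions remain true when some of the $C_i$ are omitted.

To bound the table size, take a spanning tree of a piece $C$, rooted at $v$, and attach each vertex of $\partial C$ as a leaf. This shows that $\partial C$ is the image of a $(T,Y)$-trace of $v$, where $T$ has at most $k$ vertices. Up to isomorphism there are at most $4^k\cdot2^k$ pairs $(T,Y)$, and there are $2^k$ color sets. So each table has at most $16^k\tau$ entries, and all tables are filled in $(16^k\tau)^2\cdot n^{O(1)}$ time.

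The pieces with $\partial C=\emptyset$ are exactly the connected closed colorful sets. Components of closed sets are closed, and so are unions of closed sets. Hence the closed colorful sets are exactly the unions of such pieces with disjoint color sets. As in [15], dynamic programming over color sets finds the best union with $k$ colors in $3^k\cdot n^{O(1)}$ time. Running through the trials of Lemma 3 gives the following.

**Theorem 2.** *For every expansion bound $f$, Weighted $k$-Subgraph on $\mathcal G_f$ can be solved deterministically in $2^{O(k\Lambda_f(16k))}\cdot n^{O(1)}$ time. The same holds if $G[S]$ is required to be connected.*

The algorithm does not need to know $f$, and the constant in the exponent depends only on $f(2)$. With random trials and constant error probability, the constant is absolute, because $\log(d+1)=O(\Lambda_f(2))$.

## 4. Application to Further Subgraph Problems

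### 4.1. Subgraph Isomorphism

**Theorem 3.** *For every expansion bound $f$, Subgraph Isomorphism and Induced Subgraph Isomorphism with $G\in\mathcal G_f$ and a $k$-vertex pattern $H$ can be solved deterministically in $2^{O(k\Lambda_f(16k))}\cdot n^{O(1)}$ time.*

*Proof.* In each trial, we look for an embedding $\psi$ of $H$ in $G[V']$ with colorful image $S$ that minimizes the *cost* $\sum_{v\in S}|N^-(v)|$. The cost is at least $|E(G[S])|\ge|E(H)|$, so an embedding of cost $|E(H)|$ is induced. Conversely, an induced embedding with closed image has cost $|E(H)|$. By Lemma 3, this solves both problems.

A *pattern piece* consists of a nonempty connected set $K\subseteq V(H)$ and an injective map $\psi\colon K\cup N_H(K)\to V'$ with three properties. It preserves the edges with an end in $K$, the set $\psi(K)$ is colorful, and $\psi(N_H(K))$ lies below the *root* $\min\psi(K)$. Its cost is that of $\psi(K)$, and its signature is $(K,\psi|_{N_H(K)},c(\psi(K)))$. For each root $v$, in decreasing order, we compute all signatures that occur and their least costs.

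Fix $v$, the set $K$, and the vertex $x\in K$ that is to be mapped to $v$. Let $K_1,\dots,K_m$ be the components of $H[K\setminus\{x\}]$. Put $X_i:=\{x\}\cup K_1\cup\dots\cup K_i$ and $Y_i:=N_H(X_i)\setminus K$. A *state of stage $i$* consists of a map on $Y_i$ and a color set. The states of stage $0$ are the injective maps $Y_0\to N^-(v)$, with color set $\{c(v)\}$ and cost $|N^-(v)|$. We combine a state of stage $i-1$ with a stored signature $(K_i,\chi,Q)$ if

- $\chi(x)=v$ and all other values of $\chi$ lie below $v$,
- $\chi$ agrees with the map of the state on their common domain and their union is injective, and
- $Q$ is disjoint from the color set of the state.

The result is a state of stage $i$: we unite the maps, omitting $x$, unite the color sets, and add the costs. For each state we keep the least cost.

The restriction of a pattern piece to $K_i\cup N_H(K_i)$ is a pattern piece with a larger root, and these restrictions meet the three conditions. Conversely, the sets $K_i$ are pairwise nonadjacent, and pieces that meet the conditions map them to disjoint sets above $v$. Thus the pieces used up to stage $i$ combine into an injective map on $X_i\cup Y_i$. It preserves all edges of $H[X_i\cup Y_i]$ with an end in $X_i$. So stage $m$ yields exactly the desired signatures and costs.

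It also follows that the map of each state of stage $i$ is a $(T,Y_i)$-trace of $v$. Here $T$ is a fixed spanning tree of $H[X_i]$, rooted at $x$, with the vertices of $Y_i$ attached as leaves along edges of $H$. By Lemma 2, each stage has at most $2^k\tau$ states. The running time per trial is therefore $2^{O(k)}\tau^2\cdot n^{O(1)}$. Finally, we combine the components of $H$ by dynamic programming over color sets. □

### 4.2. Arbitrary Isomorphism-Invariant Objective Functions

**Theorem 4.** *Let $f$ be a polynomial expansion bound. Given $G\in\mathcal G_f$, one can list in $2^{O(k)}\cdot n^{O(1)}$ time one vertex set for each isomorphism type of $k$-vertex induced subgraphs of $G$. Hence every objective function that depends only on this type can be optimized with $2^{O(k)}$ additional evaluations.*

*Proof.* The class $\mathcal G_f$ is closed under subgraphs, and its $j$-vertex graphs have balanced separators of size $O(j^{1-\delta})$ for some $\delta>0$ [8]. In such a class, $j$-vertex graphs can be encoded up to isomorphism with $O(j)$ bits [2]. So there are $2^{O(j)}$ types with $j$ vertices.

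Given the types with $j<k$ vertices that occur in $G$, extend each by one vertex in all $2^j$ ways. Use Theorem 3 to find induced copies of the extensions in $G$. Those that occur belong to $\mathcal G_f$, so Theorem 3 also tests them for isomorphism with one another. Discard the duplicates and continue with $j+1$. □

This covers, for example, the diameter of $G[S]$ and its independence number. The latter is given in [15] as a function that is not component linear.

## 5. Hardness Results

### 5.1. A Matching Lower Bound in Terms of the Expansion

**Theorem 5.** *Let $f$ be a proper expansion bound and assume that FPT $\ne$ W[1]. The following holds for each of Densest $k$-Subgraph, Subgraph Isomorphism, and Induced Subgraph Isomorphism on $\mathcal G_f$.*

*(i) If $\Lambda_f$ is unbounded, there is no $2^{O(k)}\cdot n^{O(1)}$-time algorithm.*

*(ii) If $f$ is regular, there is no $2^{o(k\Lambda_f(k))}\cdot n^{O(1)}$-time algorithm.*

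We reduce from Multicolored Clique. Let $F$ be an $N$-vertex instance with classes $V_1,\dots,V_t$, where $t\ge3$. Each vertex of $F$ will be represented by a sequence of $\rho$ vertices, called letters. Each edge will be represented by a path that runs along the sequences of its two ends. To make $\rho$ small, a sequence carries new information at every distance scale. To keep the expansion small, large changes between consecutive letters are kept far apart.

*Parameters.* Let $\beta(0):=0$ and $\beta(j):=\lfloor\frac14\log f(2^j)\rfloor$ for $j\ge1$. Put
$$b_0:=48t^2,\qquad b_j:=\beta(j)-\beta(j-1)\ \ (j\ge1),\qquad\lambda_J:=\sum_{j=0}^{J-1}\frac{b_j}{2^j}.$$
Let $J\ge4$ be minimal with $2^J\lambda_J\ge24t^2\log N$, and let $\rho:=2^J$. If $J>4$, then $\rho\lambda_{J-1}<48t^2\log N$. Hence $\rho\le\max\{16,\log N\}$, and the required values of $f$ are computable in $N^{O(1)}$ time. For fixed $t$, the number $\rho$ tends to infinity with $N$.

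Grouping the terms of $\Lambda_f$ dyadically and exchanging the order of summation gives
$$\Lambda_f(\rho/4)\le\log f(1)+8\sum_{j=1}^{J-2}\frac{\beta(j)+1}{2^j}\le\log f(1)+8+16\sum_{j=1}^{J-2}\frac{b_j}{2^j}=O(\lambda_{J-1}).$$
Consequently,
$$\rho\cdot\Lambda_f(\rho/4)=O(t^2\log N). \tag{2}$$

*Words.* A *position* is an integer $0\le p<\rho$, and a *level* is an integer $0\le j<J$. Let $e_j(p)$ be the number of odd multiples of $2^j$ in $\{1,\dots,p\}$. A pair $(j,i)$ is *live at $p$* if $i\in\{\lfloor e_j(p)/2\rfloor,\lceil e_j(p)/2\rceil\}$. A pair that is live at some position is a *block of level $j$*.

One block of level $j$ is live when $e_j(p)$ is even, and two are live when it is odd. Each increment of $e_j$ either adds or removes one live block. There are at most $\rho/2^j$ blocks of level $j$, and thus at most $2\rho$ blocks in total. Each block of level $j$ is live at no more than $6\cdot2^j$ positions.

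A *word* $x$ assigns a string of $b_j$ bits to every block of level $j$. We write $x[p]$ for its restriction to the blocks that are live at $p$.

**Lemma 5.** *In time polynomial in $N$, one can compute words $x_a$ for $a\in V(F)$ such that, for $a\ne a'$, at most $\rho/(2t^2)$ positions satisfy $x_a[p]=x_{a'}[p]$.*

*Proof.* We use the method of conditional expectations, building the words one after another and each word block by block. For an earlier word $x'$, let $\alpha(x')$ be the total number of bits in the already fixed blocks on which the current word equals $x'$. Let $\Phi:=\sum_{x'}2^{\alpha(x')}$, so that initially $\Phi\le N$.

A random value for a block of $b$ bits multiplies each term by $2^{-b}\cdot2^b+(1-2^{-b})<2$ in expectation. We choose a value that minimizes $\Phi$. If $2^b\ge N$, a value unused by earlier words does so, and otherwise we try all values. In the end, $\alpha(x')\le\log N+2\rho$ for all $x'$.

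If two words agree at $m$ positions, then they agree on at least $m/(6\cdot2^j)$ blocks of level $j$, for every $j$. Thus $m\lambda_J/6\le\log N+2\rho$. Since $\rho\lambda_J\ge24t^2\log N$ and $\lambda_J\ge48t^2$, we get $m\le\rho/(2t^2)$. □

*The graph.* Put $\sigma:=5t\cdot4^{b_0}$ and $\ell:=3\sigma\rho$. We describe $G$ together with an orientation, which is used only in the analysis.

- The *core* is a clique of order five, oriented with all outdegrees two. Two of its vertices are called $y_1$ and $y_2$.
- The *letters* are the triples $(i,p,x_a[p])$ for $a\in V_i$ and positions $p$. Such a triple is *the letter of $a$ at $p$*. Equal triples are the same vertex. Every letter has arcs to $y_1$ and $y_2$.
- For each edge $\{a,a'\}$ of $F$ with $a\in V_i$, $a'\in V_{i'}$, and $i<i'$, there is a directed path $z_0,\dots,z_{\ell-1}$ of new vertices, called a *reader*. For each position $p$, the vertex $z_{\sigma p}$ has an arc to the letter of $a$ at $p$, and $z_{\sigma(2\rho+p)}$ has an arc to the letter of $a'$ at $p$. The vertex $z_0$ and all reader vertices without a letter get an arc to $y_1$. The vertex $z_{\ell-1}$ also gets an arc to $y_2$.

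The first vertex of each reader has outdegree three. All other vertices have outdegree two.

**Lemma 6.** *The graph $G$ belongs to $\mathcal G_f$.*

*Proof.* Let $\gamma(p):=\sum_j2^j(e_j(p)\bmod2)$; this is the Gray code of $p$. Order the vertices as follows: first $y_1$ and $y_2$, then the rest of the core, then the letters by nondecreasing $\gamma$-value of their position, and finally the readers, each along its path. By Lemma 1, it suffices to prove $|R_{4r+1}(v)|\le f(r)$ for all $v$ and $r\ge0$.

For core vertices this holds because $f(r)\ge4$. For any other $v$, the paths defining $R_{4r+1}(v)$ have no inner vertex in the core and reach no core vertex except $y_1$ and $y_2$. We show that they reach at most $f(r)-2$ further vertices.

If $v$ lies on a reader, they reach only its predecessor and letters attached to $v$ or to its next $4r$ successors. These are at most $2+4r/\sigma\le f(r)-2$ vertices.

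Now let $v$ be a letter at position $p$, so that only letters have to be counted. Put $m:=\lfloor(4r+1)/\sigma\rfloor$. If $m=0$, no letter is reached. For $m\ge1$, we claim that the number of letters reached is at most
$$t\,m\,4^{b_0}\sqrt{f(2m)}. \tag{3}$$
This suffices. Indeed, $m\ge1$ implies $r\ge1$ and $m\le5r/\sigma=r/(t\,4^{b_0})$. So (3) is at most $r\sqrt{f(r)}\le(\sqrt{f(r)}-2)\sqrt{f(r)}\le f(r)-2$.

If $m\ge\rho$, then (3) bounds even the total number of letters, which is at most $t\rho\,4^{b_0+\beta(J-1)}$.

Suppose that $m<\rho$, and consider a path that witnesses $u\in R_{4r+1}(v)$ for a letter $u$. It is too short to cross the middle third of a reader. Hence consecutive letters on it are letters of a common vertex of $F$. All its letters have the class of $v$ and positions in $[p-m,p+m]$.

Let $j^*$ be minimal with $2^{j^*}\ge2m$. For a letter $z$ on the path, let $A(z)$ be the set of blocks of level at least $j^*$ that are live at its position. At most one of the integers $p-m+1,\dots,p+m$ is a multiple of $2^{j^*}$. So on this range of positions the vector $(e_j)_{j\ge j^*}$ changes at most once, and then by one in a single coordinate. Thus $A$ takes at most two values. If there are two, then one contains the other, and the larger belongs to the odd value of that coordinate. The levels below $j^*$ contribute less than $2^{j^*}$ to $\gamma$. Therefore the letters with the larger set come later in the ordering.

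It follows that $A(u)\subseteq A(v)\subseteq A(z)$ for every inner letter $z$ of the path. Consecutive letters agree on the blocks that are live at both. By induction, every inner letter agrees with $v$ on $A(v)$, and so $u$ agrees with $v$ on $A(u)$.

Hence $u$ is determined by its position and by the values of at most two blocks of each level below $j^*$. This leaves at most $(2m+1)\,4^{b_0+\beta(j^*-1)}$ possibilities. Since $2^{j^*-1}<2m$ and $t\ge3$, the bound (3) follows. □

*Proof of Theorem 5.* Let $k:=5+t\rho+\binom t2\ell$. We show that

$$F\text{ has a clique of order }t\iff\text{some }k\text{ vertices of }G\text{ induce at least }2k+\tbinom t2\text{ edges.}$$

$\Rightarrow$: Take the core, the letters of the clique vertices, and the readers of the clique edges. These are $k$ vertices, and no arc leaves them. So they induce exactly $2k+\binom t2$ edges. The induced graph $H$ depends, up to isomorphism, only on $t$ and $\rho$.

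$\Leftarrow$: Let $S$ be such a set and count every edge of $G[S]$ at its tail. Letters and core vertices contribute at most two each. A reader $P$ contributes at most $2|S\cap P|+1$. Equality requires that $z_0\in S$ and that no arc from $S\cap P$ leaves $S$, in which case $S$ contains $P$ and all letters adjacent to it. Hence $S$ contains $\binom t2$ readers with all their letters. This leaves room for at most $t\rho+5$ letters.

By Lemma 5, any $t+1$ vertices of $F$ together have at least
$$(t+1)\rho-\binom{t+1}2\frac{\rho}{2t^2}\ge t\rho+\frac\rho2>t\rho+5$$
letters. So the corresponding $\binom t2$ edges of $F$ have at most $t$ ends and form a clique.

The two directions also show that $F$ has a clique of order $t$ exactly if $H$ is a subgraph of $G$, and exactly if $H$ is an induced subgraph of $G$.

The construction takes $g(t)\cdot N^{O(1)}$ time for some function $g$. Fix $t$ and let $N$ grow, so that $k=\Theta(\rho)$ tends to infinity. If $\Lambda_f$ is unbounded, (2) gives $k=o(\log N)$. If $f$ is regular, (2) gives $k\Lambda_f(k)=O(\log N)$. In the respective cases, the exponential factor in (i) or (ii) is $N^{o(1)}$ for each fixed $t$. It is therefore at most $g'(t)\cdot N$ for some function $g'$. This contradicts FPT $\ne$ W[1]. □

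Together with Theorems 2 and 3, we obtain the classification.

**Corollary 1.** *Let $f$ be proper and assume that FPT $\ne$ W[1]. Each of Densest $k$-Subgraph, Weighted $k$-Subgraph, and (Induced) Subgraph Isomorphism is solvable in $2^{O(k)}\cdot n^{O(1)}$ time on $\mathcal G_f$ if and only if $\sum_{r\ge1}\log f(r)/r^2<\infty$. If $f$ is also regular, each is solvable in $2^{O(k\Lambda_f(k))}\cdot n^{O(1)}$ time but not in $2^{o(k\Lambda_f(k))}\cdot n^{O(1)}$ time.*

### 5.2. Lower Bounds for μ-Clique Parameterized by Maximum Degree

**Theorem 6.** *Fix a rational $0<\mu<1$. Then $\mu$-Clique parameterized by the maximum degree $\Delta$ is WK[1]-hard. Unless FPT $=$ W[1], it cannot be solved in $2^{o(\Delta\log\Delta)}\cdot n^{O(1)}$ time.*

*Proof.* Let $(F,t)$ be a Clique instance with $N\ge t\ge4$ vertices. Put
$$q:=\lceil\sqrt{\log N}\rceil,\quad D:=\lceil\log_qN\rceil,\quad m:=\tbinom t2,\quad\ell:=2m(D+1)+1,\quad k:=(m+1)\ell-1.$$
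For each vertex $a$ of $F$, let $T_a$ be a complete $q$-ary tree of depth $D$ with a path of $k$ further vertices attached to its root. For each edge $\{a,a'\}$, join a depth-$D$ leaf of the $q$-ary tree of $a$ to one of $a'$ by a *link*, which is a path with $\ell$ new inner vertices. Use each leaf at most once. The resulting graph $G_1$ is 2-degenerate and has maximum degree $q+1$. We claim that $F$ has a clique of order $t$ exactly if some $k$ vertices of $G_1$ induce at least $p:=k+m-t$ edges.

$\Rightarrow$: Take the $m$ links of the clique and the paths from their ends to the roots. These are at most $k$ vertices, and they induce $m-t$ more edges than vertices. Fill up to $k$ vertices along an attached path.

$\Leftarrow$: Suppose that the set contains exactly $x$ links completely, including their ends, and that these ends lie in $y$ trees. Then $x\le m$ and $x\le\binom y2$. Consider the number of induced edges minus the number of vertices. Each tree that meets the set contributes at most $-1$. The edges and inner vertices of a link contribute $1$ if the link is complete and at most $0$ otherwise. So $x-y\ge m-t$, which gives $y\le t$. Since $\binom y2-y<m-t$ for $y<t$, we get $y=t$ and $x=m$. The complete links thus describe a clique.

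As in [15], we reach density $\mu$ by adding a dense component. Let $M:=Ck$, where the constant $C$ is a sufficiently large multiple of twice the denominator of $\mu$. Then $\mu\binom M2$ is an integer and, since $p\le 2k$,
$$2(M-k)\le\mu\tbinom M2-p\le\tbinom{M-k}2.$$
Adding edges to the square of a cycle thus gives a graph $G_2$ with $M-k$ vertices, exactly $\mu\binom M2-p$ edges, and minimum degree at least four. Let $G$ be the disjoint union of $G_1$ and $G_2$, and ask for a $\mu$-clique with at least $M$ vertices.

A set of $k$ vertices of $G_1$ with at least $p$ edges forms such a $\mu$-clique together with $G_2$. Conversely, deleting a vertex of minimum degree does not decrease the density, so we may consider a $\mu$-clique with exactly $M$ vertices. Suppose that it misses $i$ vertices of $G_2$. We successively delete $i$ of its vertices in $G_1$, losing at most two edges each time. Adding the missing vertices of $G_2$ then gains at least $4i/2$ edges. The remaining $k$ vertices in $G_1$ therefore induce at least $p$ edges.

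The reduction takes polynomial time, and $\Delta\le\max\{M,q+1\}=O(t^4\log N/\log\log N)$. This proves WK[1]-hardness. For fixed $t$ we have $\Delta\log\Delta=O(\log N)$, and the second statement follows as in the proof of Theorem 5. □

Both statements carry over to the $h$-index, which is at most $\Delta$.

## 6. Outlook

Bounded-degree graphs can have exponential expansion and nevertheless admit single-exponential algorithms. It would be interesting to find a natural sparseness measure that explains both this fact and Corollary 1. We also do not know which expansion bounds allow the conclusion of Theorem 4, or whether our running times can be achieved with polynomial space. Finally, the constants in our worst-case analysis are large. The dynamic programs are correct for every vertex ordering and store only states that occur, so experiments with heuristic orderings seem worthwhile.

## Appendix A. Computing the Ordering

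We first show that many short paths of low congestion yield a dense shallow minor. Passing to a subdivision to handle intersecting paths of adjacent edges is an idea also used in [16].

**Lemma 7.** *For every integer $\theta\ge1$, a graph of ratio at least $12\theta^2$ contains the 1-subdivision of a graph of ratio at least $\theta$.*

*Proof.* Take a bipartite subgraph of minimum degree at least $6\theta^2$, with sides $|A|\ge|B|$. Sample $B'\subseteq B$ by including each vertex independently with probability $1/(2\theta)$. Let $A'$ consist of the vertices of $A$ with at least $2\theta+1$ neighbors in $B'$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. Hence $\mathbb E(|A'|-\theta|B'|)\ge0$, and some outcome has $B'\ne\emptyset$ and $|A'|\ge\theta|B'|$.

Assign to the vertices of $A'$, one by one, a not yet used pair of their neighbors in $B'$. If this always succeeds, the pairs form the desired graph on $B'$. If it fails, the used pairs contain a clique of order $2\theta+1$, which has ratio $\theta$. □

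**Lemma 8.** *Let $\mathcal P$ be a set of paths of lengths between $1$ and $r$ with ends in $U\subseteq V$, no two with the same pair of ends. If every vertex is an inner vertex of at most $c\ge1$ of them, then $|\mathcal P|\le2^{14}r\sqrt c\,(\nabla_{2r}(G)+1)^4|U|$.*

*Proof.* Suppose not, and let $\theta:=\lfloor\nabla_{2r}(G)\rfloor+1$. Sample $U'\subseteq U$ by including each vertex independently with probability $p:=1/(4r\sqrt c)$. A path is *alive* if both ends are sampled. An alive path is *good* if none of its inner vertices is sampled and it shares no inner vertex with an alive path whose ends are disjoint from its own.

Given that a path is alive, it fails to be good with probability at most $rp+rcp^2<1/2$. So for some outcome, the end pairs of the good paths form a graph on $U'$ of ratio at least $p|\mathcal P|/(2|U|)>12(12\theta^2)^2$. Disjoint edges of this graph are represented by disjoint paths. By two applications of Lemma 7, it contains the 3-subdivision of a graph $H$ of ratio at least $\theta$.

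For $u\in V(H)$, let $X_u$ consist of $u$ and the paths that represent the edges of the subdivision at $u$. For an edge $e=\{u,v\}$ of $H$, let $Y_e$ be the union of the paths that represent its two middle edges. The sets $X_u$ are disjoint and have radius at most $r$. The sets $Y_e$ are disjoint, and $Y_e$ meets $X_u$ and $X_v$ but no other $X_{u'}$.

A shortest path from $X_u$ to $X_v$ in $Y_e$ has length at most $2r$. Divide its inner vertices as evenly as possible between $X_u$ and $X_v$. This exhibits $H$ as a depth-$2r$ minor, contradicting $\theta>\nabla_{2r}(G)$. □

*Proof of Theorem 1.* It suffices to treat $r\le n$. We maintain thresholds $D_1,\dots,D_n$, initially $1$, and work in phases. At the start of a phase, all vertices have weight $1$. The vertices are always ordered by nonincreasing weight, with ties broken by a fixed rule.

If $|R_r(v)|<D_r$ for all $v$ and $r$, we stop. Otherwise we perform a *step*. Choose $v$ and $r$ with $|R_r(v)|\ge D_r$, and let the weight of $v$ lie in $[2^j,2^{j+1})$. Take paths from $v$ that witness $D_r$ distinct members of $R_r(v)$. For each path, add $2^j/D_r$ to the weight of each of its vertices except the last. We say that the step has *type* $(r,j)$.

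Let $s_{r,j}$ count the steps of this type in the current phase, and let $U_j$ be the set of vertices of weight at least $2^j$. If after a step
$$s_{r,j}>|U_j|/(8r^3) \tag{4}$$
for some type, we double $D_r$ and start a new phase.

*Running time.* A step of type $(r,j)$ increases the total weight $W$ by at least $1$ and at most $r2^j$. As long as (4) holds for no type,
$$W\le n+\sum_r\frac1{8r^2}\sum_{j\ge0}2^j|U_j|\le n+\frac14\cdot2W,$$
so $W\le2n$. Thus a phase has at most $n+1$ steps. A threshold is doubled only when it is at most $n$, so there are $O(n\log n)$ phases. All weights have $O(\log n)$ bits.

*Size of the thresholds.* Consider the $s_{r,j}D_r$ paths chosen in the steps of type $(r,j)$ in one phase. Their ends lie in $U_j$. Such a step raises the weight of $v$ by $2^j$, so no vertex starts two of them. Hence each unordered pair of ends occurs at most twice.

An inner vertex has weight less than $2^{j+1}$ before such a step and gains at most $2^j$ in it. It gains $2^j/D_r$ for each path through it, so it is an inner vertex of fewer than $3D_r$ of the paths. Lemma 8 gives
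$$s_{r,j}D_r/2\le2^{14}r\sqrt{3D_r}\,(\nabla_{2r}(G)+1)^4|U_j|.$$
Therefore (4) implies $D_r<2^{38}r^8(\nabla_{2r}(G)+1)^8$. No threshold ever exceeds twice this value. At termination, we thus have $|R_r(v)|<D_r\le\big(32r(\nabla_{2r}(G)+1)\big)^8$ for all $v$ and $r\le n$. □
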